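# The Smallest Possible Bias of Multiple Imputation in Normal Regression

Claude

*Autonomous unpublished manuscript*

## *Abstract*

In small samples, multiple imputation (MI) tends to overstate the variance of an imputed variable. With no predictors, a change of prior removes the bias. We ask whether anything can remove it when there are predictors. We consider one normal variable, missing at random, with complete predictors that have full rank among both the observed and the missing cases. Conditionally on the predictors, we find the exact smallest bias among *all* imputation methods that give unbiased regression coefficients without biasing Rubin's variance estimate downward. The smallest bias is zero up to an explicit threshold and positive beyond it. A simple non-Bayesian method attains it, and apart from two boundary cases no prior does.

In large samples with many imputations, and with fractions of missing information bounded away from 0 and 1, the same threshold decides whether any method can combine uniformly consistent variances and covariances with uniform conditional coverage. For normal predictors, with missingness depending on a fixed number of their linear combinations, the threshold is below one predictor per three complete cases. It approaches that ratio as the missing fraction tends to one. Below it, the new method also gives asymptotically valid intervals for smooth functions of a fixed number of means and covariances.

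# 1 INTRODUCTION

Multiple imputation promises that one set of completed data will serve many analyses (Rubin 1987; Meng 1994). To that end, imputers are advised to put many predictors into the imputation model (Collins, Schafer, and Kam 2001; Murray 2018). Classical theory treats the number of predictors as fixed while the sample grows (Schenker and Welsh 1988; Wang and Robins 1998).

In small samples there is a difficulty. The usual method, posterior draw (PD) imputation, needs random parameter draws to get its standard errors right, and those draws add variance to the imputed variable. For univariate normal data, von Hippel (2013) calculated the resulting bias exactly and showed that a suitable prior eliminates it. For regression, Kim (2004) showed that the same prior makes Rubin's variance estimate unbiased for the coefficients. But Kim's formulas also show that each imputed value still has excess variance, equal to $\sigma^2$ times twice its leverage. In bivariate data, von Hippel (2016) found that this excess inflates the variance of the imputed variable and attenuates regressions on it. None of the priors that he tried removed all the biases.

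These studies evaluate particular methods. They leave open whether the bias is a defect of those methods or a necessary price of Rubin's rules.

We settle that question for a normal regression with one incomplete variable and full-rank predictors. The answer depends on two numbers, $\tau$ and $K$, computed from the predictors. Among methods whose regression inferences are valid, the smallest possible bias of the sample variance is exactly

$$\frac{\sigma^2}{n-1}\max(2\tau-K,\,0),$$

while the best that any prior can do is $2\tau\sigma^2/(n-1)$ (Theorem 1). Under an eigenvalue condition, the threshold $2\tau=K$ survives when we ask only for consistency and large-sample coverage (Theorem 2). For normal predictors we evaluate the threshold, and we show that below it the optimal method also serves analyses other than the imputer's regression (Theorem 3).

Some earlier findings point in the same direction. O'Reilly (1975) showed that leverage limits unbiased estimation of the distribution of a new response. Cattaneo, Jansson, and Ma (2019) showed that many first-step covariates bias two-step estimators. From simulations of a different design, Hardt, Herke, and Leonhart (2012) suggested using at least three complete cases per variable. None of these gives a bound over all MI methods, and we know of no earlier such bound.

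# 2 POINT ESTIMATES

Let

$$y=X\beta+\sigma\varepsilon,\qquad \varepsilon\sim N(0,I_n),$$

where the $n\times p$ matrix $X$ is complete and includes an intercept. There are $m$ observed and $k=n-m$ missing values of $y$. Values are missing at random: missingness may depend on $X$ in any way, but not on $\varepsilon$. Like Kim (2004), we condition on $X$ and on the pattern of missing values, which together we call the *design*.

Write $S_{obs}=X_{obs}'X_{obs}$ and $S_{mis}=X_{mis}'X_{mis}$. We assume that both are nonsingular and that $\nu=m-p>0$. Thus $k\ge p$ and $n>2p$. The observed cases give the least squares estimate $\hat\beta$ and the residual sum of squares $RSS_{obs}$.

## 2.1 Imputation methods

An *imputation method* is any rule that produces $D\ge2$ vectors of imputed values, with finite second moments, that are independent and identically distributed given the observed data. The rule need not come from a model.

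Each singly imputed (SI) data set yields coefficients $\hat\beta_{SI}$, a residual sum of squares $RSS_{SI}$, and a sample variance $s^2_{SI}$ of $y$. Averaging over imputations gives $\hat\beta_{MI}$ and $s^2_{MI}$. Rubin's variance estimate is

$$T=\overline W+(1+1/D)\hat B,$$

where $\overline W$ averages $(X'X)^{-1}RSS_{SI}/(n-p)$ and $\hat B$ is the sample covariance of the $D$ coefficient vectors.

We call a method *regression-valid* if, for all $\beta$ and $\sigma$,

$$E(\hat\beta_{MI})=\beta\quad\text{and}\quad E(T)\succeq V(\hat\beta_{MI}).$$

Such a method is unbiased for the mean of $y$ and for its covariances with the predictors. What remains is

$$\text{Bias}=E(s^2_{MI})-E(s^2_{com}),$$

where $s^2_{com}$ is the sample variance that complete data would give.

Let $\bar x$ be the mean row of $X$, and define

$$\rho=S_{obs}^{-1}S_{mis},\qquad \tau=\operatorname{tr}\rho+1-n\,\bar x'S_{obs}^{-1}\bar x,\qquad K=\frac{(n-2p+1)(k-p)}{n-p+\operatorname{tr}\rho^{-1}}. \tag{1}$$

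The eigenvalues of $\rho$ are the odds of missing information. We will see that $\tau=0$ if $p=1$, and $\tau>0$ otherwise.

## 2.2 Reallocated draw (RD) imputation

Our method takes noise out of the residuals and puts it into the coefficients. Set

$$\kappa=\min\left(1,\frac{2\tau}{K}\right),\qquad t_0=\frac{\kappa(k-p)}{n-p+\operatorname{tr}\rho^{-1}},$$

with $\kappa=0$ if $K=0$. Each *reallocated draw* (RD) imputation has three steps.

1. Draw $\sigma_*^2=RSS_{obs}/\chi^2_{\nu+2}$.
2. Draw $\beta_*\sim N\big(\hat\beta,\ \sigma_*^2[S_{obs}^{-1}+\kappa S_{mis}^{-1}+t_0S_{mis}^{-1}X'XS_{mis}^{-1}]\big)$.
3. Impute $y_{imp}=X_{mis}\beta_*+\sigma_*\sqrt{1-\kappa}\,z$, where $z\sim N(0,I_k)$.

Setting $\kappa=t_0=0$ gives PD imputation with Kim's prior. So when $p=1$, RD imputation is the unbiased method of von Hippel (2013).

## 2.3 The smallest possible bias

**Theorem 1.** *Consider any design satisfying the assumptions above.*

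*(a) Every regression-valid method has $\text{Bias}\ge\sigma^2(2\tau-K)/(n-1)$ at every $(\beta,\sigma)$.*

*(b) RD imputation is regression-valid, with $E(T)=V(\hat\beta_{MI})$ and*

$$\text{Bias}=\frac{\sigma^2(2\tau-K)_+}{n-1}.$$

*It also gives a Rubin variance estimate with no downward bias for the regression of $y$ on any subset of the predictors.*

*(c) Every regression-valid PD method, under any proper or improper prior for $(\beta,\sigma)$, has $\text{Bias}\ge2\tau\sigma^2/(n-1)$. Kim's prior gives equality.*

An unbiased regression-valid method therefore exists if and only if $2\tau\le K$. No prior is optimal unless $p=1$ or $p=k$. Table 1 illustrates the size of the gap.

*Proof.* We prove (a) and (b) here and (c) in Appendix PD.

A linear change of predictors does not affect $\tau$, $K$, or RD imputation, so take $X'X=I$. Write $\Gamma=S_{mis}$. Then

$$S_{obs}^{-1}=I+\rho,\qquad \rho^{-1}=\Gamma^{-1}-I.$$

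Let $\iota=\sqrt n\,\bar x$, which is a unit vector, and let $J=I-\iota\iota'$. Then $\tau=\operatorname{tr}(J\rho)$.

Any imputed vector can be written uniquely as

$$y_{imp}=X_{mis}\hat\beta+X_{mis}\Gamma^{-1}w+y_\perp,\qquad X_{mis}'y_\perp=0.$$

The completed vector $y_{SI}$ has $|y_{SI}-X\hat\beta|^2=RSS_{obs}+w'\Gamma^{-1}w+|y_\perp|^2$. Hence

$$\begin{aligned}
\hat\beta_{SI}&=\hat\beta+w,\\
RSS_{SI}&=RSS_{obs}+w'\rho^{-1}w+|y_\perp|^2,\\
(n-1)s^2_{SI}&=RSS_{SI}+|J\hat\beta_{SI}|^2.
\end{aligned}\tag{2}$$

Suppose the coefficients are unbiased, so that $E(w)=0$ for all parameters. Since $(\hat\beta,RSS_{obs})$ is complete and sufficient, $E(w\mid\hat\beta,RSS_{obs})=0$. In particular $w$ is uncorrelated with $\hat\beta$. Define $b$, $b_0$, and $t$ by

$$\sigma^2b=E\,V(w\mid y_{obs}),\qquad \sigma^2b_0=V\,E(w\mid y_{obs}),\qquad E(RSS_{SI})=\sigma^2(n-p)(1-t).$$

Then $V(\hat\beta_{MI})=\sigma^2(I+\rho+b_0+b/D)$ and $E(\hat B)=\sigma^2b$. Together with (2), this gives

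$$E(T)-V(\hat\beta_{MI})=\sigma^2(b-b_0-\rho-tI), \tag{3}$$

$$(n-p)(1-t)=\nu+\operatorname{tr}\{\rho^{-1}(b+b_0)\}+E|y_\perp|^2/\sigma^2, \tag{4}$$

$$(n-1)\,\text{Bias}/\sigma^2=\tau+\operatorname{tr}\{J(b+b_0)\}-(n-p)t. \tag{5}$$

By (3), validity forces $b\succeq\rho+tI$. Substituting into (4) gives $t(n-p+\operatorname{tr}\rho^{-1})\le k-p$, which is $(n-2p+1)t\le K$. Substituting into (5) gives

$$(n-1)\,\text{Bias}/\sigma^2\ \ge\ 2\tau-(n-2p+1)t\ \ge\ 2\tau-K. \tag{6}$$

This proves (a).

Under RD imputation $E(\sigma_*^2)=\sigma^2$. Given $y_{obs}$ and $\sigma_*$,

$$w\sim N\big(0,\sigma_*^2(\rho+t_0I)\big),\qquad |y_\perp|^2\sim\sigma_*^2(1-\kappa)\chi^2_{k-p}, \tag{7}$$

because $\Gamma(I+\rho)\Gamma+\Gamma=\rho$. So $b_0=0$ and $b=\rho+t_0I$, and (4) gives $t=t_0$. Then (3) vanishes and (5) equals $2\tau-\kappa K=(2\tau-K)_+$.

Finally, regress $y$ on an $r$-dimensional subspace of the predictors. The residual sum of squares is $RSS_{SI}$ plus the squared length of a $(p-r)$-dimensional projection of $\hat\beta_{SI}$. Since $V(\hat\beta_{SI})\succeq\sigma^2I$, its expectation is at least

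$$\sigma^2\{(n-p)(1-t_0)+p-r\}\ \ge\ \sigma^2(n-r)(1-t_0). \tag{8}$$

The expected within variance is thus at least what it is for the same contrast in the full regression. This completes (b). ∎

RD imputation has two costs. First, compared with Kim's prior it adds $t_0\sigma^2(X'X)^{-1}/D$ to the variance of the coefficients. Second, it understates the residual variance of the *full* regression by the fraction $t_0$. A tradeoff of the second kind is unavoidable: by (5), when $p>1$ no method with unbiased coefficients can have both $t=0$ and $\text{Bias}=0$.

The threshold is not merely a consequence of estimating $\sigma$ in the analysis. If the analyst used the true $\sigma^2$ in $\overline W$, validity would force $b\succeq\rho$. Then (4) and (5) would give the bound in (a) with $k-p$ in place of $K$.

## 2.4 Dropout

RD imputation extends to several incomplete variables. Suppose that at wave $s$

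$$y_s=(X,y_1,\dots,y_{s-1})\beta_s+\sigma_s\varepsilon_s,$$

with independent standard normal errors. Cases drop out permanently, with probabilities that depend only on values observed earlier. Solving the recursion writes the matrix of outcomes as $X\Theta+\sum_s\varepsilon_s\lambda_s'$ for fixed $\Theta$ and $\lambda_s$.

We apply RD imputation wave by wave, using the completed earlier waves as predictors. Let $\tau_s$ and $K_s$ be the random values of (1) at wave $s$. If $S_{mis}$ is singular at some wave, we set $K_s=\kappa=t_0=0$ there.

**Proposition 1.** *Suppose that at each wave the observed predictors have full column rank and more rows than columns, and that the imputed values have finite second moments. Then, conditionally on $X$, the completed covariance matrix of the outcomes has bias*

$$\frac1{n-1}\sum_sE(2\tau_s-K_s)_+\ \lambda_s\lambda_s'.$$

*When any linear combination of the outcomes is regressed on any subset of the columns of $X$, the coefficients have their complete-data expectation and Rubin's variance estimate has no downward bias.*

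The proof is in Appendix DO.

# 3 CONFIDENCE INTERVALS

Exact unbiasedness is a strong demand, and one might hope that the threshold disappears if we settle for consistency and coverage. We now show that it does not.

We use the interval $\text{estimate}\pm q\sqrt T$, where $q$ is the $1-\alpha/2$ quantile of Student's distribution with $D-1$ degrees of freedom. Rubin's (1987) degrees of freedom are at least $D-1$, so our negative result applies to his intervals as well.

## 3.1 Arbitrary predictors

Consider a sequence of designs with $n\to\infty$, in coordinates where $X'X=I$. We call a sequence of methods *asymptotically valid* if the following hold for every finite $\Lambda$, uniformly over unit vectors $\ell$ and parameters with $|\beta|^2\le\Lambda n\sigma^2$.

1. *Consistency.* Both $\ell'(\hat\beta_{MI}-\beta)/(\sigma\sqrt n)$ and $(s^2_{MI}-Es^2_{com})/\sigma^2$ tend to zero in probability.
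2. *Coverage.* The interval for $\ell'\beta$ covers with probability at least $1-\alpha-o(1)$.

Consistency concerns the mean of $y$, its variance, and its covariance with any standardized combination of predictors. The bound $\Lambda$ keeps $R^2$ away from 1.

**Theorem 2.** *Suppose that $\nu\to\infty$ and that the fractions of missing information, the eigenvalues of $\Gamma$, lie in $[\gamma,1-\gamma]$ for a fixed $\gamma>0$.*

*(a) If $(2\tau-K)_+/n\to0$, RD imputation is asymptotically valid for every fixed $D\ge2$.*

*(b) Otherwise there is a $D_0$ such that no sequence of methods with $D\ge D_0$ is asymptotically valid. This holds even if $D$ grows with $n$ and the imputations are dependent.*

The proof is in Appendix CI.

## 3.2 Normal predictors

We next treat the cases as a random sample, and let the analyst choose an estimand that the imputer does not know.

Let the predictors be multivariate normal. After an affine change of coordinates, which does not affect RD imputation, write them as $x_i=(1,u_i,z_i)$ with $(u_i,z_i)$ standard normal. The vector $u_i$ has fixed dimension. It spans the combinations of predictors that matter, namely $x_i'\beta$, those that the analyst uses, and those that drive missingness. The imputer does not know which combinations these are, and $\beta$ need not be sparse in the original coordinates.

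We assume that the joint distribution of $u_i$, $y_i$, and the missingness indicator does not change with $n$. We also assume that, in probability,

$$k/m\to\omega\in(0,\infty),\qquad p/m\to a\in(0,\min(1,\omega)).$$

A *smooth analysis* starts from the sample mean $\bar\phi$ of a fixed vector function $\phi(u,y)$, all of whose derivatives exist and grow at most polynomially. It estimates $g(E\phi)$ by $g(\bar\phi)$, where $g$ is differentiable at $E\phi$. Its influence function is $\psi=\nabla g(E\phi)'(\phi-E\phi)$. Its variance estimate is $\tilde g(\bar\phi)/n$, where $\tilde g$ is continuous at $E\phi$ and $\tilde g(E\phi)=V(\psi)>0$.

For means, standard deviations, correlations, and linear regressions with $y$ as outcome or predictor, $\psi$ is a polynomial of degree at most two. Skewness and regressions with interactions have influence functions of higher degree.

**Theorem 3.** *(a) In this setting, $2\tau/K$ converges in probability to*

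$$\frac{2a}{1-a}\cdot\frac{\omega}{1+\omega-2a}\cdot\left(1+\frac{\omega}{(\omega-a)^2}\right). \tag{9}$$

*This limit equals 1 at a unique value $a=a^*(\omega)$. We have $a^*(\omega)<1/3$, and $a^*(\omega)\to1/3$ as $\omega\to\infty$. If $a>a^*(\omega)$, then with probability tending to one the design satisfies the eigenvalue condition of Theorem 2 and $(2\tau-K)/n$ exceeds a positive constant.*

*(b) Let $a<a^*(\omega)$, fix $D\ge2$, and consider a smooth analysis. Suppose that either*

*(i) values are missing completely at random, or*

*(ii) $\psi$ is a polynomial of degree at most two.*

*Then under RD imputation the MI estimate is $\sqrt n$-consistent and asymptotically normal around $g(E\phi)$, and its interval has asymptotic coverage at least $1-\alpha$.*

The proof is in Appendix NP, and Table 2 gives values of $a^*$. Some restriction like (i) or (ii) is to be expected. Even with $p$ fixed, Rubin's variance for a moment estimator under PD imputation is conservative when values are missing completely at random, but it can be too small otherwise (Yang and Kim 2016).

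# 4 CONCLUSION

Uncertainty about the coefficients enters the imputed values twice. It enters once through estimation error, and again through the variation between imputations that Rubin's rules require. An imputer can compensate by using less residual noise, until the residual noise runs out. That happens when $2\tau=K$. Up to that point the variance of the imputed variable can be made unbiased, though with predictors a change of prior will not do it. Past that point, every regression-valid method is biased.

Our negative results require validity conditionally on the design and over coefficient vectors in all directions. They do not rule out doing better when the coefficients are known to be sparse or small, or when coverage is wanted only on average over designs. For dropout we have given a method but no matching lower bound. Nonmonotone patterns remain open.

# APPENDIX PD

This appendix proves Theorem 1(c). A PD method draws $(\beta_*,\sigma_*)$ from a proper posterior and imputes $X_{mis}\beta_*+\sigma_*z$. The prior $\pi$ may depend on the design. With $R=RSS_{obs}$, the likelihood is

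$$L=\sigma^{-m}\exp\left\{-\frac{R+(\beta-\hat\beta)'S_{obs}(\beta-\hat\beta)}{2\sigma^2}\right\}.$$

Here $E(w\mid y_{obs})=\Gamma\{E(\beta_*\mid y_{obs})-\hat\beta\}$ is a function of $(\hat\beta,R)$. By completeness, the posterior mean is $\hat\beta$ almost everywhere.

Let $M(\hat\beta,R)=\int\sigma^2L\,d\pi$. It is finite almost everywhere because the imputations have finite second moments. As a function of $(X_{obs}'y_{obs},|y_{obs}|^2)$ it is a Laplace transform, so it is finite on a convex set. It is therefore finite throughout the open convex region $R>0$, and there we may differentiate under the integral.

The gradient of $M$ in $\hat\beta$ is $S_{obs}\int(\beta-\hat\beta)L\,d\pi$. This vanishes almost everywhere, hence everywhere. So the Hessian vanishes too, which says that

$$\int\sigma^{-2}(\beta-\hat\beta)(\beta-\hat\beta)'L\,d\pi=S_{obs}^{-1}\int L\,d\pi.$$

Integrate both sides in $R$ from its observed value to infinity. By Tonelli's theorem this multiplies $L$ by $2\sigma^2$, and so

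$$V(\beta_*\mid y_{obs})=E(\sigma_*^2\mid y_{obs})\,S_{obs}^{-1}.$$

Put $\lambda=E(\sigma_*^2)/\sigma^2$. Then $b_0=0$, $b=\lambda\rho$, and $E|y_\perp|^2=\lambda\sigma^2(k-p)$. Equation (4) gives $t=(1-\lambda)k/(n-p)$.

If $\lambda<1$, the matrix in (3) is negative definite. Validity therefore requires $\lambda\ge1$, so $t\le0$, and the first inequality in (6) gives the bound. Kim's prior has $\lambda=1$, and (5) then gives equality. ∎

# APPENDIX DO

This appendix proves Proposition 1. Let $e_{sd}$ be the standardized errors of wave $s$ in completed data set $d$, computed with the true parameters and the completed predictors. The completed outcomes are $X\Theta+\sum_se_{sd}\lambda_s'$.

Condition on the earlier waves of all $D$ data sets and on the pattern at wave $s$. The calculations for Theorem 1(b) then apply to $e_{sd}$ with $\beta=0$ and $\sigma=1$. When $S_{mis}$ is singular, the required facts $b=\rho$ and $t=0$ are those of Kim (2004), and (5) and (8) still hold.

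Thus $e_{sd}$ has conditional mean zero, so different waves are uncorrelated. Its centered sum of squares has conditional mean $n-1+(2\tau_s-K_s)_+$. The claims about bias follow.

For exchangeable scalar estimates $Q_1,\dots,Q_D$,

$$E(T)-V(\bar Q)=E(\overline W)+V(Q_1)-2\operatorname{Cov}(Q_1,Q_2). \tag{10}$$

The right side splits into a term for each wave and a nonnegative term from $X\Theta$. It therefore suffices to take $Q_d=f'e_{sd}$, with $f$ a unit vector in the analyst's predictor space.

By (2) and (7), $Q_d$ is $g_d'\varepsilon_{s,obs}$ plus uncorrelated imputation noise of variance $|g_d|^2-1+t_{0d}$. Here $g_d$ and $t_{0d}$ are fixed by the conditioning. By (8), the conditional mean of the within variance is at least $1-t_{0d}$. Hence (10) is at least

$$2E|g_1|^2-2E(g_1'g_2)=E|g_1-g_2|^2\ge0.\qquad∎$$

# APPENDIX CI

This appendix proves Theorem 2. Let $F$ be the distribution function of $\chi^2_1$, which is concave. We use a familiar Behrens–Fisher bound (cf. Mickey and Brown 1966).

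**Lemma.** *Let $Z\sim N(0,1)$ and $\Xi\sim\chi^2_{D-1}/(D-1)$ be independent. If $V,W,B\ge0$, $W+B>0$, and $V\le W+B$, then*

$$P\{(V+B/D)Z^2\le q^2[W+(1+1/D)B\,\Xi]\}\ge1-\alpha.$$

*Proof.* With $\theta=W/[W+(1+1/D)B]$, the probability is at least

$$EF\{q^2[\theta+(1-\theta)\Xi]\}\ \ge\ \theta F(q^2)+(1-\theta)EF(q^2\Xi)\ \ge\ 1-\alpha.\qquad∎$$

*Part (a).* Take $\sigma=1$. Since $\nu\to\infty$, $\sigma_*\to1$ in probability. The matrices $\rho$ and $\rho^{-1}$ are bounded, and $0\le t_0<1$. By (7), each quadratic form in (2) is then within $o_P(n)$ of its mean, uniformly over $|\beta|^2\le\Lambda n$. Also $\ell'(\hat\beta_{MI}-\beta)=O_P(1)$. Consistency follows from Theorem 1(b).

The same facts give $\ell'\overline W\ell=1-t_0+o_P(1)$. Along any subsequence on which $t_0$ and $\ell'\rho\ell$ converge, the coverage tends to the probability in the Lemma, evaluated at the limits of

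$$V=1+\ell'\rho\ell,\qquad W=1-t_0,\qquad B=\ell'\rho\ell+t_0.$$

*Part (b).* Pass to a subsequence on which $2\tau-K\ge\delta n$ with $\delta>0$. Fix $0<\eta<\min(1,\delta\gamma)$ and $\lambda\in(1-\eta,1)$. Let $z_\alpha$ be the $1-\alpha/2$ normal quantile, and choose $D_0$ so that at $D=D_0$

$$\lambda\,\frac{z_\alpha^2}{q^2}\,\frac{D-1}{D+1}>1-\eta. \tag{11}$$

The left side increases with $D$.

Suppose that some sequence of methods with $D\ge D_0$ is asymptotically valid. Take $\sigma=1$ and draw

$$\beta\sim N\Big(0,\frac{\lambda}{1-\lambda}(I+\rho)\Big).$$

For a fixed $\Lambda$, we have $|\beta|^2\le\Lambda n$ with probability tending to one. So consistency and coverage also hold under the joint distribution. Given the observed data and the imputations, $\beta\sim N(\lambda\hat\beta,\lambda(I+\rho))$.

Let $\hat c$ be the average of $RSS_{SI}/(n-p)$, and let $\hat b=(D-1)\hat B/D$. Averaging (2) gives

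$$(n-p)\hat c\ \ge\ RSS_{obs}+\operatorname{tr}(\rho^{-1}\hat b)$$

and

$$(n-1)(s^2_{MI}-Es^2_{com})=(n-p)\hat c+\operatorname{tr}(J\hat b)+|J(\hat\beta_{MI}-\beta)|^2+2\beta'J(\hat\beta_{MI}-\beta)-(n-1),$$

where $Es^2_{com}$ is taken at the drawn $\beta$.

Consistency makes the left side $o_P(n)$. Applied with $\ell\propto J\beta$, it does the same for the cross term. By Anderson's (1955) inequality, a normal distribution gives a ball the most probability when the ball is centered at the mean. Applied to the posterior, this gives

$$|J(\hat\beta_{MI}-\beta)|^2\ge\lambda(p-1+\tau)-o_P(n).$$

Therefore, for suitable deterministic $o(n)$ terms, the event $\mathcal A$ on which

$$\begin{aligned}
(n-p)\hat c&\ge\nu+\operatorname{tr}(\rho^{-1}\hat b)-o(n),\\
(n-p)\hat c+\operatorname{tr}(J\hat b)&\le n-1-\lambda(p-1+\tau)+o(n)
\end{aligned}\tag{12}$$

has probability tending to one. Both $\hat c$ and $\hat b$ are bounded on $\mathcal A$. Their conditional means given $\mathcal A$, written $\bar c$ and $\bar b$, also satisfy (12).

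Now $T\preceq\frac{D+1}{D-1}(\hat cI+\hat b)$. An interval has the most posterior probability when it is centered at the posterior mean. By Jensen's inequality, the coverage of $\ell'\beta$ is therefore at most

$$P(\mathcal A^c)+F\left(q^2\,\frac{D+1}{D-1}\cdot\frac{\ell'(\bar cI+\bar b)\ell}{\lambda\,\ell'(I+\rho)\ell}\right).$$

This must be at least $F(z_\alpha^2)-o(1)$, uniformly in $\ell$. By (11), for large $n$,

$$\bar cI+\bar b\succeq(1-\eta)(I+\rho).$$

Since $I+\rho\preceq I/\gamma$, it follows that $\bar b\succeq\rho+tI$ with $t=1-\bar c-\eta/\gamma$.

The first line of (12) now gives $(n-2p+1)t\le K+o(n)$. The second line, with $p-1+\tau\le p/\gamma$ and $1-\lambda<\eta$, gives

$$2\tau\le(n-2p+1)t+\eta n/\gamma+o(n).$$

Hence $2\tau-K\le\eta n/\gamma+o(n)$, which contradicts $\eta<\delta\gamma$. ∎

# APPENDIX NP

This appendix proves Theorem 3. Take $\sigma=1$ and partition $X=(U,X_0)$, where $U$ has rows $(1,u_i)$. Given the missingness pattern, $X_0$ is a standard normal matrix independent of $U$.

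We regard $\psi$ as a function of $(u,\varepsilon)$ and write $\psi^{(r)}$ for its derivatives in $\varepsilon$. Below, $Z$ is a standard normal variable, and $\tilde O(1)$ means $O_P(\log^c n)$ for some $c$. Any polynomially bounded function of $u_i$ has maximum $\tilde O(1)$ over the sample.

**The design.** Define

$$G=X_{mis}S_{obs}^{-1}X_{obs}',\qquad H=GG',\qquad H^+=X_{mis}S_{mis}^{-1}S_{obs}S_{mis}^{-1}X_{mis}'.$$

Let $P$ project onto the columns of $X_{mis}$, and let $\Pi$ be the residual projection for the observed cases. Then $H^+$ is the pseudoinverse of $H$, and the nonzero eigenvalues of $H$ are those of $\rho$. A subscript 0 marks the same matrices computed from $X_0$ alone. We need three facts.

(F1) *With probability tending to one, the singular values of $X_{obs}/\sqrt n$ and $X_{mis}/\sqrt n$ lie in a fixed compact subset of $(0,\infty)$.* In each group of cases, $U'U/n$ has a positive definite limit. Both $X_0$ and its residual on $U$, expressed in a basis orthogonal to $U$, are standard normal matrices. An $N\times r$ standard normal matrix has singular values between $\sqrt N-\sqrt r-O_P(1)$ and $\sqrt N+\sqrt r+O_P(1)$ (Davidson and Szarek 2001). This proves the claim.

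It follows that all the matrices above have bounded norm. By partitioned inversion, each differs from its subscript-0 version by a matrix of bounded rank.

(F2) *For $M\in\{H,P,H^+\}$, the entries of $M_0-(\operatorname{tr}M_0/k)I$ are uniformly $O_P(\sqrt{\log n/n})$, as are the entries of $G_0$.* This follows from orthogonal invariance, the norm bounds, and concentration of measure on the sphere.

(F3) *We have $\operatorname{tr}\rho/k\to h=a/(1-a)$ and $\operatorname{tr}\rho^{-1}/m\to a/(\omega-a)$.* A diagonal entry of $H_0$ is distributed as $\chi^2_{r}/\chi^2_{m-r+1}$, with $r$ the number of columns of $X_0$. With (F2) this gives the first limit, and the second is symmetric. Moreover, the spectral distribution of a ratio of independent Wishart matrices converges (Wachter 1980). So traces of products of $H$, $P$, and $H^+$, divided by $n$, converge to constants.

Since $\tau=\operatorname{tr}\rho+O_P(1)$, substituting (F3) into (1) gives (9). That expression increases from 0 to infinity in $a$. It exceeds $2a/(1-a)$ because $K\le k-p$, and it tends to $2a/(1-a)$ as $\omega\to\infty$. With (F1), this proves part (a).

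From now on $a<a^*(\omega)$. Then $h<1/2$, and $\kappa$ and $t_0$ converge to constants. The errors in imputation $d$ are $G\varepsilon_{obs}+\sigma_{*d}\zeta_d$, where

$$\zeta_d\sim N(0,C),\qquad C=H+\kappa P+t_0(P+H^+)+(1-\kappa)I.$$

Let $e_d=G\varepsilon_{obs}+\zeta_d$, whose covariance is $A=H+C$. With probability tending to one, $\kappa K=2\tau$, and then

$$\operatorname{tr}A=k+2\iota'\rho\iota+t_0=k+O_P(1),\qquad C-H\succeq P,\qquad \operatorname{tr}(A-I)^2\ge4\operatorname{tr}H^2. \tag{13}$$

Here $\iota'\rho\iota=\operatorname{tr}\rho-\tau$, as in Section 2.3. The last inequality holds because $A-I$ equals $2H+t_0(P+H^+)$ on the column space of $X_{mis}$.

**The mean.** By (F1) and (13), the vector with entries $A_{ii}-1$ is a bounded combination of the three centered diagonals in (F2), plus a vector of bounded $\ell_1$ norm. Hence

$$\sum_{mis}(A_{ii}-1)^2=\tilde O(1).$$

Put $c_i=\tfrac12E_Z\psi^{(2)}(u_i,Z)$. The centered diagonals sum to zero and are independent of the $c_i$, which are independent and identically distributed among the missing cases. So $\sum_{mis}c_i(A_{ii}-1)=\tilde O(1)$ as well.

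Expanding $E_Z\psi(u_i,\sqrt vZ)$ to second order at $v=1$ now gives

$$\sum_{mis}E\{\psi(u_i,e_{id})\mid\text{design}\}=\sum_{mis}E_Z\psi(u_i,Z)+\tilde O(1). \tag{14}$$

**Normality.** Write the chi-square variable in step 1 of RD imputation as $|\eta_d|^2$, with $\eta_d$ standard normal. Then

$$\sigma_{*d}=1+\xi_d/2+O_P(1/n),\qquad \xi_d=\frac{|\Pi\varepsilon_{obs}|^2}{\nu}-\frac{|\eta_d|^2}{\nu+2}.$$

Stein's identity and the Gaussian Poincaré inequality give

$$\sum_{mis}\psi^{(1)}(u_i,e_{id})\zeta_{id}=2\sum_{mis}c_iC_{ii}+o_P(n).$$

By Taylor expansion in $\sigma_{*d}$, the sum of $\psi$ over completed data set $d$ is $\Psi_d+o_P(\sqrt n)$, where

$$\Psi_d=\sum_{obs}\psi(u_i,\varepsilon_i)+\sum_{mis}\psi(u_i,e_{id})+\xi_d\sum_{mis}c_iC_{ii}.$$

Given the design, any fixed linear combination $\Psi$ of the $\Psi_d$ is a smooth function of a standard normal vector. By (F1), $E|\nabla\Psi|^4=O_P(n^2)$. Its Hessian has norm at most a constant times the largest $|\psi^{(2)}|$ among the terms, plus $O_P(1)$. Thus $E\|\nabla^2\Psi\|^4=O_P(n)$.

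Chatterjee (2009, Theorem 2.2) bounds the total variation distance between $\Psi$ and the normal variable with the same mean and variance by

$$2\sqrt5\,(E|\nabla\Psi|^4)^{1/4}(E\|\nabla^2\Psi\|^4)^{1/4}/V(\Psi).$$

This is $O_P(n^{3/4})/V(\Psi)$. So the centered $\Psi_d/\sqrt n$ have a joint normal limit, possibly degenerate, provided that their conditional covariances converge.

**The variances.** Split $\Psi_d$ into its orthogonal Hermite components of degree $r=1,2,\dots$. Given the design, let $V_r$ be the covariance between the degree-$r$ components of two imputations, and let $V_r+B_r$ be the variance of one. For each $r$, let

$$f_i=E_Z\psi^{(r)}(u_i,Z)/\sqrt{r!},\qquad W_r=|f|^2.$$

We show that $V_r/n$ and $B_r/n$ converge in probability to constants, and that

$$W_r+B_r-V_r\ge-o_P(n). \tag{15}$$

It is enough to treat each $r$ separately, since $\sum_r r(V_r+B_r)=E|\nabla\Psi_d|^2=O_P(n)$ controls the tail.

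Let $\circ r$ denote an entrywise power. For $r\ne2$, the Hermite covariance formula gives, up to $o_P(n)$,

$$V_r=|f_{obs}|^2+2f_{mis}'G^{\circ r}f_{obs}+f_{mis}'H^{\circ r}f_{mis},\qquad B_r=f_{mis}'(A^{\circ r}-H^{\circ r})f_{mis}.$$

We have used unit variances in defining $f$, which changes that vector by only $\tilde O(1)$ in norm.

For $r\ge2$ we may replace the matrices by their subscript-0 versions. Indeed, $f'(M\circ N)\tilde f=\operatorname{tr}\{\operatorname{diag}(f)M\operatorname{diag}(\tilde f)N'\}$, and entrywise products of bounded matrices have bounded norm. A bounded change of bounded rank in one factor therefore costs $\tilde O(1)$.

*Degree $r\ge3$.* By (F2) and bounds on row and column sums, the matrices $G_0^{\circ r}$, $H_0^{\circ r}-h^rI$, and $A_0^{\circ r}-I$ tend to zero in norm. So the limits exist, and the left side of (15) is $2(1-h^r)|f_{mis}|^2+o_P(n)$.

*Degree 2.* Under (i) or (ii), the $c_i$ are independent and identically distributed across all cases, given the pattern. Let their mean be $\mu$ and their variance be $v$. Up to $o_P(\sqrt n)$ in conditional mean square, the component is

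$$\sum_{obs}c_i(\varepsilon_i^2-1)+\sum_{mis}c_i(e_{id}^2-A_{ii})+\mu\,\xi_d\operatorname{tr}C.$$

Pass to the subscript-0 matrices and to the limits of $\kappa$ and $t_0$. The covariances become linear and quadratic forms in the $c_i$, with bounded matrices independent of the $c_i$. Each is within $o_P(n)$ of its mean over the $c_i$. Using $G\Pi=0$, we obtain, up to $o_P(n)$,

$$\begin{aligned}
V_2/2&=\mu^2\{m+2\operatorname{tr}A+\operatorname{tr}H^2+(\operatorname{tr}C)^2/\nu\}+v(m+kh^2),\\
B_2/2&=\mu^2\{\operatorname{tr}A^2-\operatorname{tr}H^2+(\operatorname{tr}C)^2/\nu\}+vk(1-h^2),\\
W_2/2&=n(\mu^2+v).
\end{aligned}$$

The limits exist by (F3). Up to $o_P(n)$, the left side of (15) is

$$2\mu^2\{\operatorname{tr}(A-I)^2-2\operatorname{tr}H^2\}+4vk(1-h^2),$$

which is nonnegative by (13).

*Degree 1.* Regress $f$ on $U$ within each group:

$$f_{obs}=U_{obs}\ell_{obs}+f_{obs}^\perp,\qquad f_{mis}=U_{mis}\ell_{mis}+f_{mis}^\perp.$$

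Write $\hat f=U_{mis}\ell_{mis}$. In each group, the distribution of $X_0$ is invariant under rotations that fix the columns of $U$. We may therefore give the two residual vectors independent uniform directions orthogonal to $U$. Since $GU_{obs}=U_{mis}$, for $M\in\{H,P,H^+\}$ we obtain

$$f_{mis}'Gf_{obs}=\hat f'U_{mis}\ell_{obs}+o_P(n),\qquad f_{mis}'Mf_{mis}=\hat f'M\hat f+|f_{mis}^\perp|^2\operatorname{tr}M/k+o_P(n).$$

Here $\hat f'P\hat f=|\hat f|^2$ and $\hat f'H^+\hat f=|U_{obs}\ell_{mis}|^2$. With $g_0=U_{obs}(U_{obs}'U_{obs})^{-1}U_{mis}'\hat f$, partitioned inversion gives

$$\hat f'H\hat f=|g_0|^2+\Delta'(\tilde X_0'\tilde X_0)^{-1}\Delta,\qquad \Delta=X_{0,mis}'\hat f-X_{0,obs}'g_0,$$

where $\tilde X_0$ is the residual of $X_{0,obs}$ on $U_{obs}$. Given $U$, the vector $\Delta$ is $N(0,(|\hat f|^2+|g_0|^2)I)$ and independent of $\tilde X_0$. So the last term is $h(|\hat f|^2+|g_0|^2)+o_P(n)$. The limits now exist by the law of large numbers.

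Both $I$ and $C-H$ dominate $P$, so

$$W_1+B_1-V_1=|f_{mis}|^2+f_{mis}'(C-H)f_{mis}-2f_{mis}'Gf_{obs}+o_P(n)\ \ge\ 2\hat f'U_{mis}(\ell_{mis}-\ell_{obs})-o_P(n).$$

Under (i), $\ell_{mis}-\ell_{obs}\to0$. Under (ii), $f$ is affine in $u$, so $\ell_{mis}=\ell_{obs}$. This proves (15).

**Coverage.** By (14), the conditional mean of every $\Psi_d$ is $\sum_{i=1}^nE_Z\psi(u_i,Z)+o_P(\sqrt n)$. This is a sum of independent terms with mean zero. It contributes the same variance to the common part of the $\Psi_d$ as it does to $W=V(\psi)$. The rest of $W$ is $\sum_r\lim W_r/n$.

Hence $(\Psi_1,\dots,\Psi_D)/\sqrt n$ converges to a centered normal vector with variances $V+B$ and covariances $V$. By (15), $V\le W+B$.

The bounds on means and gradients did not use (i) or (ii), so they also apply to each component of $\phi$. They give $\bar\phi-E\phi=O_P(n^{-1/2})$ in each completed data set. Thus

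$$g(\bar\phi)-g(E\phi)=\Psi_d/n+o_P(n^{-1/2}),\qquad \tilde g(\bar\phi)\to W.$$

The Lemma of Appendix CI completes the proof. ∎

# TABLES

Table 1. Smallest bias of the sample variance among regression-valid methods, as a percentage of $\sigma^2$, when $m=k=20$ and $S_{obs}=S_{mis}$.

| Columns of $X$ ($p$) | $2\tau$ | $K$ | Best prior | Best method (RD) |
|---|---|---|---|---|
| 1 | 0 | 18.53 | 0 | 0 |
| 2 | 2 | 16.65 | 5.1 | 0 |
| 6 | 10 | 10.15 | 25.6 | 0 |
| 7 | 12 | 8.78 | 30.8 | 8.3 |
| 10 | 18 | 5.25 | 46.2 | 32.7 |

Table 2. The threshold for normal predictors, calculated from (9).

| Fraction of values missing | Predictors per complete case ($a^*$) | Limiting bias of the best prior at $a^*$ (% of $\sigma^2$) |
|---|---|---|
| .10 | .068 | 1.5 |
| .25 | .139 | 8 |
| .50 | .225 | 29 |
| .75 | .288 | 61 |
| .90 | .317 | 84 |
| $\to1$ | 1/3 | 100 |

*Note.* The last column is $2a^*\omega/\{(1-a^*)(1+\omega)\}$. The limiting bias of RD imputation at $a^*$ is zero.
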